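# Bivariate piecewise linear functions: Limits of the embedding approach and optimal triangle selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic mixed-integer programming (MIP) formulations for univariate piecewise linear functions can be built geometrically, by giving each piece one integer code and taking a convex hull. For bivariate functions on arbitrary grid triangulations, the known constructions are combinatorial and use extra integer variables. We show that both departures are necessary. On an explicit triangulation of the $d\times d$ grid, every choice of codes, binary or general integer and of any length, requires $\Omega(\log^2 d/\log\log d)$ inequalities. We also show that two binary variables suffice for triangle selection in every grid triangulation, where the 6-stencil formulation uses six. For large powers of two $d$, these results determine the worst-case number of integer variables in an ideal, non-extended formulation of logarithmic size: it is exactly $2\log_2 d+2$, one more than the counting bound.

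## 1. Introduction

Take a $d\times d$ grid, cut each cell along one of its diagonals, and let $f$ be a continuous function that is affine on each of the $N=2d^2$ resulting triangles. To optimize over $f$ with a MIP solver, one writes its argument as a convex combination of grid points and uses integer variables to confine the multipliers to a single triangle. The most successful formulations of this kind are *ideal*, meaning that the extreme points of the linear programming relaxation satisfy the integrality conditions. They are also *logarithmic*: they add only $O(\log d)$ variables and inequalities (Vielma et al. 2010, Vielma and Nemhauser 2011).

Huchette and Vielma (2023) build such formulations in two ways. For univariate functions they use the *embedding* approach of Vielma (2018), which attaches one code to each piece and takes a convex hull. By allowing general integer codes, they obtain their zig-zag formulations. For bivariate functions they set this approach aside because the hull is hard to compute. Instead they impose an SOS2 constraint along each axis and add six binary variables, the *6-stencil*, to select a triangle within a cell.

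Special triangulations were already known to need less. One selection variable suffices for the Union Jack triangulation (Vielma and Nemhauser 2011), and two suffice under a coloring condition (Huchette and Vielma 2019a). The 6-stencil remains the reference construction for arbitrary grid triangulations (see Dobrovoczki and Kis 2025). On the geometric side, Huchette and Vielma (2019b) describe the hull for any given encoding, and Vielma (2018) finds small embeddings for the Union Jack triangulation and a modification of it. The closest lower bound we know is also due to Vielma (2018): binary embeddings of SOS2 on $d$ segments need $2\lceil\log_2 d\rceil$ general inequalities.

In this paper we ask whether the change of method was forced, or whether some bivariate analogue of the zig-zag code would have worked. Our contributions are as follows.

1. **For embeddings: No logarithmic formulation exists.** In Section 3 we show that if every interior vertex has odd degree, then every embedding formulation needs $\Omega(\log^2 d/\log\log d)$ inequalities (Theorem 1). No restriction is placed on the encoding. If the encoding consists of a column code, a row code and one selection variable, the bound rises to $2\sqrt d$.

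2. **For arbitrary triangulations: Two selection variables, and no fewer.** In Section 4.1 we give an ideal logarithmic formulation with $\lceil\log_2 d_1\rceil+\lceil\log_2 d_2\rceil+2$ integer variables for every triangulation of a $d_1\times d_2$ grid (Theorem 2). When $d_1=d_2$ is a large power of two, this count is optimal among all ideal, non-extended formulations of logarithmic size (Corollary 1).

3. **For the K1 triangulation: A logarithmic embedding.** In Section 4.2 we give a folded encoding with exactly $\log_2 N$ binary variables and $8\log_2 d+2$ inequalities. Encodings made of two axis codes and one selection variable need $2\sqrt d$ inequalities here, so the choice of encoding can matter exponentially.

## 2. Grid triangulations and embedding formulations

Let $V=\{0,\dots,d_1\}\times\{0,\dots,d_2\}$. A *grid triangulation* $\mathcal T$ is the family of $N=2d_1d_2$ vertex triples obtained by choosing a diagonal in each unit cell. The constraint to be modeled is $\lambda\in\bigcup_{T\in\mathcal T}P(T)$, in the notation of Table 1.

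| Notation | Meaning |
|---|---|
| $\Delta^V$ | Unit simplex in $\mathbb R^V$ |
| $P(T)$ | Points of $\Delta^V$ with support in $T$ |
| $\operatorname{ext}(X)$ | Extreme points of a polytope $X$ |
| $h_X(c)$ | Support function, $\max_{x\in X}c\cdot x$ |
| $X^c$ | Face of $X$ on which $c\cdot x$ is maximized |

*Table 1. Notation.*

A *formulation* with $r$ integer variables is a rational polyhedron $\Pi\subseteq\mathbb R^V\times\mathbb R^r$ whose points $(\lambda,y)$ with $y\in\mathbb Z^r$ project exactly onto the set being modeled. It is *ideal* if it has extreme points and all of them have $y\in\mathbb Z^r$. Its *size* is the least number of inequalities that describe it together with $\lambda\ge0$ and any linear equations. Bounds on $y$ are counted, and omitting them would change the size by at most $2r$.

All our formulations are thus *non-extended*. With $\Theta(N)$ auxiliary continuous variables, the disaggregated logarithmic formulation uses only $\lceil\log_2N\rceil$ binary variables (Vielma et al. 2010).

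The *degree* of an interior vertex is the number of triangles containing it, which is four plus the number of diagonals through it. We call $\mathcal T$ *odd* if every interior vertex has degree 5 or 7.

**Example 1.** In the K1 triangulation all diagonals run from southwest to northeast, and all interior degrees are 6. Now flip the diagonal of each cell whose southwest corner has two odd coordinates. Exactly one of the four cells around each interior vertex is flipped, so the new triangulation is odd.

**Definition 1.** An *encoding* of a family $\mathcal T$ of subsets of $V$ assigns distinct *codes* $H_T\in\mathbb Z^r$ to its members, subject to two conditions:

- *Convex position:* each code is an extreme point of the convex hull of the codes.
- *Hole-free:* each integer point of that hull is a code.

Distinct binary vectors always satisfy both conditions. We use two results from the literature.

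**Proposition 1 (Vielma 2018; Huchette and Vielma 2023, Section 3.1).** *For any encoding $H$, the polytope $Q(\mathcal T,H)=\operatorname{Conv}\big(\bigcup_{T}P(T)\times\{H_T\}\big)$ is an ideal formulation of $\bigcup_TP(T)$, called the embedding formulation.*

**Proposition 2 (Huchette and Vielma 2023, Section 4.3).** *Take finitely many families of subsets of $V$, each covering $V$, and an ideal formulation of each corresponding union of faces. Imposing all of them on the same $\lambda$, with separate integer variables, gives an ideal formulation of the intersection.*

Define the *code polytope* of a vertex $v$ as $X_v=\operatorname{Conv}\{H_T: v\in T\}$. Grouping the extreme points of $Q(\mathcal T,H)$ by vertex gives

$$Q(\mathcal T,H)=\Big\{(\lambda,y):\ \lambda\in\Delta^V,\ y\in\sum_{v\in V}\lambda_vX_v\Big\}.\tag{1}$$

Fixing $\lambda$ to be uniform on a nonempty set $S\subseteq V$ shows that

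$$\text{the number of facets of }\sum_{v\in S}X_v\text{ is at most the size of }Q(\mathcal T,H).\tag{2}$$

Embeddings are a special kind of formulation, since in general a triangle may be represented by several integer vectors. However, they are the only ideal formulations that use exactly $\log_2N$ integer variables. The proof, in Appendix A, extends the midpoint argument of Lubin et al. (2022).

**Proposition 3.** *Every formulation of a grid triangulation has $r\ge\log_2N$ integer variables. An ideal formulation with $r=\log_2N$ equals $Q(\mathcal T,H)$ for some encoding $H$.*

## 3. Lower bounds for embedding formulations

Throughout this section $d_1=d_2=d$. In Sections 3.1–3.3 we fix an odd triangulation and an arbitrary encoding.

We will study the facet normals of the Minkowski sum of the code polytopes. If there are few facets, then after discarding a subspace of small dimension, each remaining normal varies only on small connected sets of vertices. A planar argument then shows that such normals cannot distinguish all the triangles.

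### 3.1. Code polytopes at vertices of odd degree

Let $I=\{1,\dots,d-1\}^2$ be the set of interior vertices, where two vertices are adjacent if they share a triangle. Let $L_v$ be the linear space parallel to the affine hull of $X_v$, so that $\dim L_v\le6$ for $v\in I$. Write $L_S=\sum_{v\in S}L_v$. We begin with the classical parity argument for lattice points (cf. Doignon 1973).

**Lemma 1.** *An affine subspace of dimension $j$ contains at most $2^j$ codes, and it contains $X_v$ for at most $2^j$ vertices $v\in I$. Every connected set $S\subseteq I$ has $|S|\le2^{\dim L_S}$.*

*Proof.* The integer points of the subspace, if there are any, form a translate of a lattice $\Lambda$ of rank at most $j$. Among more than $2^j$ codes, two differ by an element of $2\Lambda$. Their midpoint is an integer point of the hull that is not extreme, contrary to Definition 1.

The second claim follows because each interior vertex lies in at least three triangles and each triangle has three vertices. For the third, adjacent vertices have intersecting code polytopes, so all $X_v$ with $v\in S$ lie in one translate of $L_S$. ∎

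By Definition 1, the extreme points of $X_v$ are exactly the codes of the triangles at $v$, and $X_v$ contains no other integer point. The next lemma is the step that needs the degrees to be odd.

**Lemma 2.** *Let $v\in I$, and suppose $x\mapsto\varphi\cdot x$ is nonconstant on $X_v$. Then the edge directions of $X_v$ that are not orthogonal to $\varphi$ span $L_v$.*

*Proof.* Write $X=X_v$ and $h=h_X$. If the claim fails, some $\psi$ is nonconstant on $X$ and orthogonal to all those directions. Then every edge of $X$ is orthogonal to $\varphi$ or to $\psi$. We first show that, for all $c\in\mathbb R^r$ and $s,t\in\mathbb R$,

$$h(c+s\varphi+t\psi)+h(c)=h(c+s\varphi)+h(c+t\psi).\tag{3}$$

Suppose $c$ is orthogonal to no edge of $X$. An edge of the face $X^{c+\tau\psi}$ is orthogonal to $c+\tau\psi$. It therefore cannot be orthogonal to $\psi$, and so it is orthogonal to $\varphi$. Hence $\varphi$ takes a single value on this face, and that value is the derivative of $h$ at $c+\tau\psi$ in direction $\varphi$. The faces for nearby $\tau$ are contained in this face, so the value is locally constant in $\tau$, and thus constant.

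It follows that the continuous piecewise linear function $c\mapsto h(c+t\psi)-h(c)$ has zero derivative in direction $\varphi$ outside finitely many hyperplanes. It is therefore invariant under translation along $\varphi$, which is (3).

Taking $c=0$ in (3) shows that each of the four sets $X^{\pm\varphi}\cap X^{\pm\psi}$ is nonempty, and so equals the face $X^{\pm\varphi\pm\psi}$. These four faces are pairwise disjoint. Since $X$ has at most seven extreme points, one of them is a single point $a$. After changing signs, we may assume that $F=X^\varphi$ and $G=X^\psi$ meet exactly in $a$.

For fixed $b$ and $c$, and for large $s$, we have $h(c+sb)=s\,h(b)+h_{X^b}(c)$. Taking $s=t$ large in (3) thus gives $c\cdot a+h(c)=h_F(c)+h_G(c)$ for all $c$. In other words, $X=F+G-a$.

For $p\in\operatorname{ext}(F)$ and $q\in\operatorname{ext}(G)$, the point $p+q-a$ is an integer point of $X$, and is therefore extreme. An extreme point of a Minkowski sum decomposes uniquely, and its summands are extreme. Hence $|\operatorname{ext}(X)|=|\operatorname{ext}(F)|\cdot|\operatorname{ext}(G)|$. Each of $F$ and $G$ contains two of the four disjoint faces, so both factors are at least 2. This is impossible, as 5 and 7 are prime. ∎

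### 3.2. Facet normals of the Minkowski sum

Translate the codes so that one code at an interior vertex is the origin. Since $I$ is connected, every $X_v$ with $v\in I$ then lies in $E=L_I$, and $M=\sum_{v\in I}X_v$ is full-dimensional in $E$.

Let $\mathcal B\subset E$ contain one outer normal for each facet of $M$, and put $m=|\mathcal B|$. By (2), it suffices to bound $m$ from below. Let $\mathcal D$ be the set of lines through the origin that are parallel to an edge of some $X_v$ with $v\in I$.

The next lemma rests on the standard dimension count for Minkowski summands (cf. McMullen 1973).

**Lemma 3.** $|\mathcal D|\le21m$.

*Proof.* Choose vertices $v_1,\dots,v_t\in I$ one at a time, each contributing an edge direction that no earlier one has, until $\mathcal D$ is exhausted. Each code polytope has at most $\binom72=21$ edges, so it suffices to show that $t\le m$.

If $t>m$, the vectors $(h_{X_{v_i}}(b))_{b\in\mathcal B}$ are linearly dependent. So there are $\alpha,\beta\in\mathbb R^t_{\ge0}$, with disjoint supports and not both zero, such that $Y=\sum_i\alpha_iX_{v_i}$ and $Y'=\sum_i\beta_iX_{v_i}$ have equal support values on $\mathcal B$.

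Both $M+Y$ and $M+Y'$ are sums of all the $X_v$, $v\in I$, with positive weights. They therefore have facet normals $\mathcal B$, and so they coincide. Cancelling $M$ gives $Y=Y'$. But the edge directions of a Minkowski sum are exactly those of its summands. The largest $i$ with $\alpha_i+\beta_i>0$ thus gives an edge direction of just one of $Y$ and $Y'$, a contradiction. ∎

**Lemma 4.** *For every $S\subseteq I$, the members of $\mathcal B$ orthogonal to $L_S$ span the orthogonal complement of $L_S$ in $E$.*

*Proof.* Let $c\in E$ be nonzero and orthogonal to $L_S$. It is a nonnegative combination of normals $b\in\mathcal B$ with $M^c\subseteq M^b$. A sum of points $x_v\in X_v$ maximizes a linear function over $M$ exactly when every $x_v$ maximizes it over $X_v$. Hence $X_v^c\subseteq X_v^b$ for each such $b$ and each $v\in I$. For $v\in S$ we have $X_v^c=X_v$, so $b$ is orthogonal to $L_v$. ∎

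The *weight* of $b\in E$ is the number of lines in $\mathcal D$ that are not orthogonal to $b$. Random sampling removes all normals of large weight.

**Lemma 5.** *For each integer $w\ge1$ there is a set $S\subseteq I$ with*
$$\dim L_S\le 6+\frac{126\,m\ln(m+1)}{w}$$
*such that every member of $\mathcal B$ orthogonal to $L_S$ has weight less than $w$.*

*Proof.* Sample $t=\lceil(|\mathcal D|/w)\ln(m+1)\rceil$ lines from $\mathcal D$, independently and uniformly. A normal of weight at least $w$ is orthogonal to all of them with probability at most $e^{-tw/|\mathcal D|}\le1/(m+1)$. So for some sample, no normal of weight at least $w$ is orthogonal to all the sampled lines.

For each sampled line, put in $S$ one vertex whose code polytope has an edge parallel to it. Then $\dim L_S\le6t$, and Lemma 3 gives the stated bound. ∎

### 3.3. Normals of small weight cannot distinguish all triangles

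We need three facts about the vertices of a triangulated rectangle.

- **(P1)** If the vertices are colored red and blue, then a red path joins the left and right sides, or a blue path joins the top and bottom.
- **(P2)** Every left–right path shares a vertex with every top–bottom path.
- **(P3)** If a connected set $K$ avoids the boundary, then the vertices outside $K$ that are adjacent to $K$ include a connected set whose bounding box strictly contains that of $K$.

The first two are the standard crossing properties behind the game of Hex (see Gale 1979, Kesten 1982). We prove the third in Appendix B.

Call $v\in I$ *active* for $b\in E$ if $b$ is nonconstant on $X_v$. Let $A(b)$ be the set of active vertices, and put $W(b)=L_{A(b)}$. By Lemma 2, $W(b)$ is spanned by the lines of $\mathcal D$ that are not orthogonal to $b$. Together with Lemma 1, this shows that if $b$ has weight less than $w$, then

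$$\dim W(b)<w,\quad\text{and every connected subset of }A(b)\text{ has fewer than }2^w\text{ vertices}.\tag{4}$$

At an inactive vertex $v$, the *value* of $b$ is the constant $b\cdot x$ for $x\in X_v$. Adjacent inactive vertices have the same value, because they share a code.

**Lemma 6.** *Let $\ell=2^w$, where $d-1\ge2\ell+1$, and let $b$ have weight less than $w$. There is a number $\sigma(b)$ such that $b$ has value $\sigma(b)$ on every connected set of inactive vertices whose diameter in the maximum norm is at least $\ell$.*

*Proof.* Take a strip of $\ell+1$ consecutive columns of $I$. By (4), no active path joins its left and right sides. By (P1), the strip contains an inactive path from the top of $I$ to the bottom. Likewise, every strip of $\ell+1$ consecutive rows contains an inactive path from the left of $I$ to the right. By (P2), each path of the first kind meets each path of the second kind, so all of them carry one value $\sigma(b)$.

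A connected inactive set of diameter at least $\ell$ contains a path that crosses one of these strips the short way. By (P2), applied within that strip, it meets a path of value $\sigma(b)$. ∎

**Lemma 7.** *Suppose that every member of $\mathcal B$ orthogonal to $L_S$ has weight less than $w$, where $w\ge1$. Then*
$$d^2\le36\,(m+1)\,2^{3w+\dim L_S}.$$

*Proof.* Put $\ell=2^w$. The bound is immediate if $d\le2\ell+1$, so assume $d-1\ge2\ell+1$. Let $\mathcal B_0$ consist of the zero vector and the members of $\mathcal B$ orthogonal to $L_S$. For $b\in\mathcal B_0$, define

$$\Gamma(b)=\{y\in E:\ b'\cdot y=\sigma(b')\text{ for all }b'\in\mathcal B_0\text{ orthogonal to }W(b)\}.$$

By Lemma 4, applied to $S\cup A(b)$, this set is either empty or a translate of $L_S+W(b)$. Call $v\in I$ *marked* if $X_v\subseteq\Gamma(b)$ for some $b\in\mathcal B_0$. By (4) and Lemma 1, the number of marked vertices is at most
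$$g=(m+1)\,2^{w+\dim L_S}.$$

We claim that every $(2\ell+1)\times(2\ell+1)$ square of vertices in $I$ contains a marked vertex. Suppose that the square with center $v_0$ contains none. Call a pair $(b,C)$ *admissible* if:

- $b\in\mathcal B_0$, and $C\subseteq I$ is connected with $|C|<\ell$;
- $L_C\subseteq L_S+W(b)$;
- the bounding box of $C$ contains $v_0$.

There is an admissible pair with $C=\{v_0\}$. Indeed, if $v_0$ is active for some $b\in\mathcal B_0$, we use that $b$. Otherwise $L_{v_0}\subseteq L_S$ by Lemma 4, and we use $b=0$.

Choose an admissible pair $(b,C)$ whose bounding box is maximal under inclusion. The set $C$ lies in the square, so any $v\in C$ is unmarked. In particular $X_v\not\subseteq\Gamma(b)$. Hence some $b'\in\mathcal B_0$ orthogonal to $W(b)$ differs from $\sigma(b')$ at a point of $X_v$. This $b'$ is orthogonal to $L_S+W(b)$, so all of $C$ is inactive for $b'$, with a value other than $\sigma(b')$.

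Let $K$ be the connected component of $I\setminus A(b')$ that contains $C$. By Lemma 6, its diameter is less than $\ell$. Its bounding box contains $v_0$, so $K$ avoids the boundary of $I$. By (P3), there is a connected set $C'$ of neighbors of $K$ with a strictly larger bounding box. Since $K$ is a component, $C'\subseteq A(b')$. By (4), the pair $(b',C')$ is admissible. This contradicts maximality and proves the claim.

The set $I$ contains $q^2$ disjoint squares of this size, where $q=\lfloor(d-1)/(2\ell+1)\rfloor\ge1$. Thus $q^2\le g$. Since $d\le(q+1)(2\ell+1)\le6q\ell$, we obtain $d^2\le36\ell^2g$, as required. ∎

We can now assemble the lower bound.

**Theorem 1.** *There is a constant $\kappa>0$ such that, for all sufficiently large $d$, every embedding formulation of an odd triangulation of the $d\times d$ grid has size at least*
$$\kappa\,\frac{(\log_2d)^2}{\log_2\log_2d}.$$
*This holds for binary and general integer encodings of any length.*

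*Proof.* By (2), the size is at least $m$, and we may assume that $m\le(\log_2d)^2$. Put $w=\lfloor\frac13\log_2d\rfloor$, and take $S$ from Lemma 5. Since $2^{3w}\le d$, Lemma 7 gives

$$\log_2d\le\log_2\big(36(m+1)\big)+6+\frac{126\,m\ln(m+1)}{w}.$$

The first two terms on the right are $O(\log\log d)$. Hence $m\ln(m+1)=\Omega(\log^2d)$, while $\ln(m+1)=O(\log\log d)$. ∎

The 6-stencil formulation of the same triangulation has size at most $4\lceil\log_2d\rceil+12$. Requiring one code per triangle therefore costs an unbounded factor in size.

### 3.4. Encodings that retain the axis variables

The most direct bivariate encoding concatenates a column code, a row code and one further coordinate. Formally, call $H$ *axis-based* if $H_T=(F_i,F'_j,z_T)$ whenever $T$ lies in the cell with southwest corner $(i,j)$. Here $z_T\in\mathbb Z$, and $F$ and $F'$ are any two encodings with $d$ codes each, such as Gray or zig-zag codes. For these encodings the lower bound is polynomial.

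**Proposition 4.** *If $d\ge2$ and $\mathcal T$ is odd or is the K1 triangulation, then every axis-based embedding formulation has size at least $2\sqrt d$.*

*Proof.* Let $t=\lceil\log_2d\rceil$. The first claim of Lemma 1 holds for every encoding, so the differences $F_i-F_{i-1}$ span a space of dimension at least $t$. Choose indices $i_1,\dots,i_t$ that give independent differences, and choose $j_1,\dots,j_t$ in the same way for $F'$. Put $v_k=(i_k,j_k)$. Dropping the last coordinate maps $X_{v_k}$ onto a parallelogram $R_k$, and the planes parallel to $R_1,\dots,R_t$ are linearly independent.

The corners of $R_k$ correspond to the four cells at $v_k$. The fiber of $X_{v_k}$ over a corner has length 1 if the diagonal of that cell passes through $v_k$, and length 0 otherwise. The alternating sum of the four lengths is $\pm1$ for an odd triangulation and $\pm2$ for K1. So the upper and lower boundaries of $X_{v_k}$ over $R_k$ are not both affine. If they have $u_k$ and $l_k$ facets, respectively, then $u_kl_k\ge2$.

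By independence, the upper boundary of $\sum_kX_{v_k}$ is the graph of a separable sum of the individual upper boundaries. It therefore has $\prod_ku_k$ facets. Likewise, the lower boundary has $\prod_kl_k$ facets. By (2), the size is at least $\prod_ku_k+\prod_kl_k\ge2\cdot2^{t/2}\ge2\sqrt d$. ∎

We do not know whether a polynomial bound holds for all encodings of an odd triangulation, or whether Theorem 1 extends to random triangulations.

## 4. Formulations with few integer variables

### 4.1. Triangle selection with two binary variables

We now show that one spare variable removes the obstruction. The construction couples two selection variables with the finest variable on each axis and leaves the other axis variables alone. It uses a coloring of the triangles, a device that Dobrovoczki and Kis (2025) use for a different purpose, namely conflicts among three or more vertices.

Each cell has exactly one corner with both coordinates even. The cells that share such a corner $c$ form the *tile* centered at $c$. A vertex *sees* a color in a tile if it belongs to a triangle of that tile with that color.

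**Lemma 8.** *The triangles of any tile can be colored with four colors so that, in each of its cells, the two corners off the diagonal see disjoint sets of colors in the tile.*

*Proof.* Complete a boundary tile arbitrarily, so that it has four cells. Call a triangle *inner* if it contains $c$, and *outer* otherwise. Call a cell *radial* if its diagonal passes through $c$. It suffices to meet two conditions:

1. No outer triangle has the color of an inner triangle. This handles the cells that are not radial.
2. In each radial cell, the two corners off the diagonal see disjoint sets of colors.

Let $q$ be the number of radial cells. When $q\ge2$, their diagonals cut the tile into $q$ sectors. Each horizontal or vertical neighbor of $c$ belongs only to triangles of one sector, and the two corners in condition 2 lie in consecutive sectors.

If $q=3$, color the inner triangles 1, 2 or 3 according to their sector, and give the only outer triangle color 4.

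Otherwise, split the triangles into two classes. For $q=0$, put all of them in the first class. For $q\in\{2,4\}$, let the classes alternate between sectors. For $q=1$, choose one off-diagonal corner of the radial cell, and let the first class be the triangles containing it. No such triangle contains the other off-diagonal corner. Color inner and outer triangles 1 and 2, respectively, in the first class, and 3 and 4 in the second. Both conditions hold. ∎

Identify the colors with $\{0,1\}^2$. A triangle $T$ in the tile centered at $(2i,2j)$ receives the *label*
$$\zeta_T=(i\bmod2,\ j\bmod2,\ \text{color of }T)\in\{0,1\}^4.$$

**Theorem 2.** *Every grid triangulation with $d_1,d_2\ge2$ has an ideal formulation with $\lceil\log_2d_1\rceil+\lceil\log_2d_2\rceil+2$ integer variables and size $2\lceil\log_2d_1\rceil+2\lceil\log_2d_2\rceil+O(1)$. All the integer variables can be taken to be binary.*

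*Proof.* We combine three embedding formulations by Proposition 2.

The first confines the support of $\lambda$ to one of the strips $\{v\in V:2i\le v_1\le2i+2\}$, where $0\le i<\lceil d_1/2\rceil$. Encode the strips by consecutive codes of the reflected Gray encoding of length $\lceil\log_2d_1\rceil-1$. (The zig-zag encoding works equally well.) Each code polytope is a point or an axis-parallel segment. So the Minkowski sum in (1) is a box, described by two inequalities per variable. The second formulation does the same along the other axis.

For each label $\zeta$ that occurs, let $V_\zeta$ be the union of the triangles with that label. The third formulation is the embedding of the family $(V_\zeta)$, where $V_\zeta$ has code $\zeta$. It has four binary variables $z$, and we claim that it is described by $\lambda\in\Delta^V$ and

$$b\cdot z\le\sum_{v\in V}\lambda_v\max_{T\ni v}\,b\cdot\zeta_T\qquad\forall\,b\in\{-4,\dots,4\}^4.\tag{5}$$

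To see this, add $\varepsilon[-1,1]^4$ to the Minkowski sum in (1). The result is full-dimensional, and all its edges are parallel to vectors in $\{0,\pm1\}^4$. Each facet thus has a normal whose entries are $3\times3$ determinants with entries in $\{0,\pm1\}$, and these have absolute value at most 4. Letting $\varepsilon\to0$ proves the claim. The numbers of variables and inequalities are now as stated.

It remains to identify the intersection of the three constraints. Each triangle lies in a strip of each kind and in some $V_\zeta$. Conversely, suppose that the support of $\lambda$ lies in $V_\zeta$ and in a block
$$B=\{2i,2i+1,2i+2\}\times\{2j,2j+1,2j+2\}.$$
Exactly one corner $c=(2i',2j')$ of $B$ satisfies $(i',j')\equiv(\zeta_1,\zeta_2)\pmod2$. Triangles with label $\zeta$ belong to tiles centered in $c+4\mathbb Z^2$, and among these only the tile centered at $c$ can meet $B$.

The support therefore lies in the one cell common to $B$ and that tile, and every vertex of the support sees the color $(\zeta_3,\zeta_4)$ in the tile. By Lemma 8, the support omits one of the two corners off the diagonal. Hence it lies in a triangle. ∎

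We have not optimized the constant number of inequalities in (5). Redundant ones can be removed by a convex hull computation in dimension four. We make no claim about solver performance.

**Corollary 1.** *Fix $C>4$, and let $d$ be a sufficiently large power of two. The least $r$ such that every triangulation of the $d\times d$ grid has an ideal formulation with at most $r$ integer variables and size at most $C\log_2d$ is*
$$r=2\log_2d+2=\log_2N+1.$$
*The answer is the same for binary and for general integer variables.*

*Proof.* Theorem 2 gives the upper bound with binary variables. By Proposition 3, an ideal formulation with fewer integer variables is an embedding formulation. By Theorem 1, no embedding formulation of the odd triangulation in Example 1 has size at most $C\log_2d$. ∎

### 4.2. A folded encoding for the K1 triangulation

Proposition 4 might suggest that K1 also needs the spare variable. It does not. The reflected Gray code comes from repeatedly folding an interval in half, and we can fold a triangle in four in the same way.

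**Proposition 5.** *For $d=2^k$, the K1 triangulation has an embedding formulation with $2k+1=\log_2N$ binary variables and size at most $8k+2$.*

*Proof.* Let $D_n=\{x\in\mathbb R^3_{\ge0}:x_1+x_2+x_3=n\}$, triangulated by the lines $x_i\in\mathbb Z$. Divide $D_{2n}$ into three corner regions $\{x_i\ge n\}$ and the central region $\{x\le n\mathbf 1\}$.

Define $\pi:D_{2n}\to D_n$ as follows. On the central region, $\pi(x)=n\mathbf 1-x$. On corner region $i$, subtract $n$ from $x_i$ and swap the other two coordinates. The definitions agree on overlaps: when $x_1=n$, for instance, both give $(0,x_3,x_2)$. On each region, $\pi$ is an isomorphism of triangulations onto $D_n$.

Name the four regions by the points of $\{0,1\}^2$. Define the code of a triangle $T$ of $D_{2n}$ to be the name of its region, followed by the code of $\pi(T)$. The single triangle of $D_1$ has the empty code. These codes are distinct.

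In each region containing a vertex $v$, the map $\pi$ matches the triangles at $v$ bijectively with the triangles at $\pi(v)$. Hence
$$X_v=G_v\times X_{\pi(v)},$$
where $G_v$ is the convex hull of the names of the regions containing $v$. By induction, each code polytope of $D_d$ is a product of $k$ convex hulls of subsets of $\{0,1\}^2$.

The map $v\mapsto(d-v_1,\,v_1-v_2,\,v_2)$ identifies the half $v_2\le v_1$ of the K1 triangulation with $D_d$. Reflect the other half onto it, and record the half in one further bit. This multiplies each code polytope by a point or by a unit interval.

The Minkowski sum in (1) is now the product of an interval and $k$ possibly degenerate polygons. The edges of each polygon are parallel to $(1,0)$, $(0,1)$ or $(1,\pm1)$. Each polygon is therefore described by eight inequalities, with normals in $\{0,\pm1\}^2\setminus\{0\}$ and right-hand sides linear in $\lambda$. The interval needs two more. ∎

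## Appendix A. Proof of Proposition 3

Let $\Pi$ be a formulation, and call $(\lambda,y)\in\Pi$ *feasible* if $y\in\mathbb Z^r$. For each triangle $T$, let $\lambda^T$ be uniform on $T$, and choose $H_T$ so that $(\lambda^T,H_T)$ is feasible. If $H_T\equiv H_{T'}\pmod2$ for $T\ne T'$, then the midpoint of the two points is feasible with support $T\cup T'$, which is impossible. Hence $2^r\ge N$.

Suppose now that $2^r=N$, so that every parity class contains exactly one $H_T$. Let $(\lambda,y)$ be feasible, with $y\equiv H_T\pmod 2$. Its midpoint with $(\lambda^T,H_T)$ is feasible, so $\lambda\in P(T)$. In particular, a feasible point whose support is exactly a triangle $T$ has integer part congruent to $H_T$.

We claim that $y=H_T$. Otherwise, write $y-H_T=2^ku$ with $k\ge1$ and $u\in\mathbb Z^r\setminus2\mathbb Z^r$. The point
$$(1-2^{-k})(\lambda^T,H_T)+2^{-k}(\lambda,y)$$
is feasible and has support $T$. Its integer part $H_T+u$ is not congruent to $H_T$, a contradiction.

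So all feasible points lie in $\bigcup_TP(T)\times\{H_T\}$. Each $\lambda$ in the relative interior of $P(T)$ has a feasible lift, which must be $(\lambda,H_T)$. Since $\Pi$ is closed, the feasible set equals this union.

The feasible set is bounded and $\Pi$ is rational, so $\Pi$ has no nonzero recession direction. If $\Pi$ is ideal, it is therefore the convex hull of the union.

Finally, suppose that an integer vector equals a convex combination $\sum_T\mu_TH_T$ with at least two positive coefficients. Then $\sum_T\mu_T(\lambda^T,H_T)$ is feasible, and its support contains two distinct triangles, which is impossible. Thus $H$ is hole-free and in convex position. ∎

## Appendix B. Proof of (P3)

Call an edge *mixed* if exactly one of its ends lies in $K$. Every triangle has zero or two mixed edges. In each triangle with two, join their midpoints. No mixed edge lies on the boundary of the rectangle, so these segments form disjoint simple closed curves.

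A path from a vertex of $K$ to the boundary uses an odd number of mixed edges, so it crosses some curve $\gamma$ an odd number of times. Thus $\gamma$ encloses that vertex. Since $K$ is connected and $\gamma$ crosses only mixed edges, $\gamma$ encloses all of $K$.

Let $C'$ consist of the ends outside $K$ of the edges crossed by $\gamma$. Consecutive such ends are equal or adjacent, so $C'$ is connected.

The vertical path from a topmost vertex of $K$ up to the boundary must cross $\gamma$, and only its first edge is mixed. Hence $C'$ contains a vertex higher than every vertex of $K$. The same argument applies in the other three directions, so the bounding box of $C'$ strictly contains that of $K$. ∎
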